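# Sharp regularization exponents for forward-backward dynamics with a monotone sum

Claude

*Autonomous unpublished manuscript*

**Abstract** Anh and Hai proved strong convergence of the regularized forward-backward dynamics when $A$ and $A+B$ are maximally monotone and $B$ is merely Lipschitz continuous. Their step size $\lambda$ and regularization parameter $\alpha$ satisfy $\lambda=o(\alpha)$. We ask how much regularization is needed when one of the operators has a potential. For nonincreasing, vanishing and mildly regular parameters with nonintegrable product, we show that $\lambda^2=o(\alpha)$ suffices if $A$ is a convex subdifferential, and that $\lambda^3=o(\alpha)$ suffices if $B$ is the gradient of a possibly nonconvex function. For the time discretization with a gradient $B$ and a constant relaxation parameter $h\in(0,2)$, the exponent is $3$ for $h=\frac12,\frac13,\dots$, but only $1$ if $1/h$ is not an integer. Counterexamples with power-law parameters show that these exponents are sharp. Those with a gradient $B$ are infinite-dimensional.

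**Keywords** Monotone inclusion · Dynamical system · Tikhonov regularization · Forward-backward method · Relaxation

## 1 Introduction

Let $H$ be a real Hilbert space. This paper concerns the structured monotone inclusion

$$\text{Find } u^*\in H \text{ such that } 0\in(A+B)u^*. \tag{SMI}$$

We always assume that $A:H\to2^H$ is maximally monotone, $B:H\to H$ is $L$-Lipschitz continuous, $S:=A+B$ is maximally monotone, and $\Omega:=\operatorname{Zer}S\ne\emptyset$. The operator $B$ need not be monotone.

A $\gamma$-strongly monotone and Lipschitz continuous operator $F:H\to H$ singles out the unique $u^\dagger\in\Omega$ with

$$\langle Fu^\dagger,u^*-u^\dagger\rangle\ge0\quad\forall u^*\in\Omega. \tag{1}$$

To approximate $u^\dagger$, one follows the regularized forward-backward flow

$$z(t)=J_{\lambda(t)A}\big(u(t)-\lambda(t)(Bu(t)+\alpha(t)Fu(t))\big),\qquad \dot u(t)=z(t)-u(t), \tag{2}$$

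or its discretization with a relaxation parameter $h\in(0,2)$,

$$z^k=J_{\lambda_kA}\big(u^k-\lambda_k(Bu^k+\alpha_kFu^k)\big),\qquad u^{k+1}=(1-h)u^k+hz^k. \tag{3}$$

Boţ, Grad, Meier and Staudigl [6] studied (2) for co-coercive $B$ and $F=I$. Hieu, Anh, Muu and Strodiot [12] studied (3) for monotone $B$ and $h=1$. Anh and Hai [2] showed that monotonicity of the sum is enough. They proved $u(t)\to u^\dagger$ when $\alpha$ decreases to zero and

$$\lambda/\alpha\to0,\qquad \int_0^\infty\alpha\lambda\,dt=\infty,\qquad \dot\alpha/(\alpha^2\lambda)\to0,$$

and they obtained a similar theorem for (3).

The first condition makes the regularization dominate the splitting error. Is it still needed if $B$ remains nonmonotone but $A$, $B$ or $S$ has a potential?

Theorems 3.1 and 3.2 give weaker sufficient conditions. They are exact for the parameters $\lambda=(1+t)^{-p}$, $\alpha=(1+t)^{-q}$ with $p,q>0$ and $p+q\le1$ (put $t=k$ for the iteration). Namely, Theorem 4.1 shows that convergence to $u^\dagger$ holds for all problems of a class, in all Hilbert spaces and for all initial times and points, if and only if $q<\nu p$, with $\nu$ as in Table 1.

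| Method | Additional assumption | $\nu$ |
|---|---|---|
| flow (2) | none | $1$ |
| flow (2) | $A$ is a convex subdifferential | $2$ |
| flow (2) | $B$ is a gradient | $3$ |
| flow (2) | $S$ is a convex subdifferential | $\infty$ |
| iteration (3) | none, or $A$ is a convex subdifferential | $1$ |
| iteration (3), $1/h\notin\mathbb N$ | $B$ is a gradient | $1$ |
| iteration (3), $h=\frac12,\frac13,\dots$ | $B$ is a gradient | $3$ |
| iteration (3), $h=1$ | $B$ is a gradient | $\infty$ |

**Table 1** Critical exponents

The main idea is that $z(t-1)=u(t-1)+\dot u(t-1)$ is a first-order prediction of $u(t)$. The splitting error $Bz-Bu$ is therefore a time derivative, up to a remainder controlled by $\ddot u$, and the monotonicity of $S$ makes $\ddot u$ small in the mean. In discrete time, the prediction refers to an actual iterate only if $1/h$ is an integer.

The sufficiency of the exponent $1$ is essentially the result of [2]. The last row is also to be expected, since the unregularized step is then a Bregman proximal step [10]. Both are included for comparison. To our knowledge, the exponents $2$ and $3$ and the dependence on $1/h$ are new.

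Other treatments of nonmonotone summands compensate for them by shifting a multiple of the identity [11], or use correction steps of Tseng type [13, 15]. The recent analysis of the regularized forward step in [8] concerns monotone operators and takes $\alpha$ proportional to $\lambda$. For the unsplit regularized flow we refer to [9], and for the stability of unregularized projected flows to [17].

Section 2 collects the tools. Section 3 proves the convergence theorems, first for the flow and then for the iteration. Section 4 contains the counterexamples.

## 2 Preliminaries

We use the standard terminology of monotone operator theory [7]. The resolvent $J_{\lambda A}=(I+\lambda A)^{-1}$ is nonexpansive and satisfies

$$\|J_{\lambda A}x-J_{\lambda'A}x\|\le|1-\lambda'/\lambda|\,\|x-J_{\lambda A}x\|.$$

Adding a monotone Lipschitz continuous operator preserves maximal monotonicity [7, Lemma 2.4]. A *convex subdifferential* is the subdifferential $\partial f$ of a proper, convex, lower semicontinuous function. We regard complex Hilbert spaces as real ones.

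The following chain rule results from writing the subgradient inequality at two times.

**Lemma 2.1** *Let $\partial f$ be a convex subdifferential. If $z(\cdot)$ is locally Lipschitz, $a(\cdot)$ is continuous and $a(t)\in\partial f(z(t))$, then $f\circ z$ is locally Lipschitz, with derivative $\langle a,\dot z\rangle$ almost everywhere.*

A *jet* is a triple $(x,\varphi,G)\in H\times\mathbb R\times H$. Two jets are *$C$-compatible* if

$$\|G-G'\|\le C\|x-x'\|,\qquad|\varphi-\varphi'-\langle G',x-x'\rangle|\le C\|x-x'\|^2. \tag{4}$$

Exchanging the two jets at most doubles $C$. The next result is due to Wells [16] and Le Gruyer [14]; see also [3, Section 1 and Theorem 3.4].

**Lemma 2.2** *There is an absolute constant $c_0$ with the following property. For every family of pairwise $C$-compatible jets, there is a function $g:H\to\mathbb R$ with $c_0C$-Lipschitz gradient such that $g(x)=\varphi$ and $\nabla g(x)=G$ for each jet of the family.*

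**Remark 2.1** Suppose that the jets at $x_1,x_2$ are $C$-compatible, as are those at $x_2,x_3$, and that $\|x_1-x_2\|\le C\|x_1-x_3\|$. Adding the inequalities (4) shows that the jets at $x_1,x_3$ are $C'$-compatible, where $C'$ depends only on $C$.

## 3 The regularized forward-backward dynamics

### 3.1 Global solutions and a priori estimates

We impose the following conditions.

- **(C1)** $\alpha,\lambda:[0,\infty)\to(0,\infty)$ are continuously differentiable, nonincreasing, and tend to $0$.
- **(C2)** $\int_0^\infty\alpha\lambda\,dt=\infty$.
- **(C3)** $\dot\alpha$ is bounded and $\dot\lambda/\lambda\to0$.

The vector field of (2) is continuous in $t$ and globally Lipschitz in $u$. Hence a unique $C^1$ solution on $[0,\infty)$ passes through each point at each given time. Fix such a solution and put

$$d=z-u,\qquad e=(B+\alpha F)z-(B+\alpha F)u,\qquad r=e-d/\lambda,\qquad s=r-\alpha Fz. \tag{5}$$

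By the definition of the resolvent, $s\in Sz$. Thus $r$ is a residual of the regularized inclusion at $z$. All these functions are locally Lipschitz, and so they are differentiable almost everywhere.

Let $M(t)=1+\max_{[0,t]}\|u\|$, and for $y\in H$ let $V_y=\frac12\|u-y\|^2$. We write $V=V_{u^\dagger}$. In this section, relations hold for almost every sufficiently large $t$. The positive constants $c,C$ may depend on the data, the trajectory and $y$.

Since $u^\dagger=J_{\lambda A}(u^\dagger-\lambda Bu^\dagger)$, we have $\|z\|\le CM$. Moreover,

$$d=-\lambda(r-e),\qquad\|e\|\le C\|d\|,\qquad\|d\|=(1+O(\lambda))\lambda\|r\|. \tag{6}$$

From $\dot V_y=\langle d,z-y\rangle-\|d\|^2$ we obtain

$$\dot V_y+\lambda\langle r,z-y\rangle=D_y,\qquad D_y:=\lambda\langle e,z-y\rangle-\|d\|^2. \tag{7}$$

**Lemma 3.1** *Under (C1) and (C3),*

$$\|r\|\le CM,\qquad\|d\|+\|\dot d\|\le C\lambda M, \tag{8}$$

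$$\tfrac{d}{dt}\|r\|^2+\|\dot r\|^2\le C\|d\|^2+C|\dot\alpha|M^2, \tag{9}$$

$$\|\dot d\|\le C\lambda(\|\dot r\|+\|d\|)+C|\dot\lambda|\|r\|,\qquad\|\dot z\|\le C\|d\|+C\lambda|\dot\alpha|M. \tag{10}$$

*Proof* Let $\beta=1+\dot\lambda/\lambda$, which tends to $1$, and let $R=\|r\|+\|\dot r\|$. Differentiation gives

$$\dot d=(\beta-1)d-\lambda(\dot r-\dot e).$$

As $\dot z=d+\dot d$ and $\dot\alpha$ is bounded, $\|\dot e\|\le C(\|d\|+\|\dot d\|)$. Absorbing the term $C\lambda\|\dot d\|$ gives the first bound in (10). It follows that $\|e\|+\|\dot e\|\le C\lambda R$ and

$$\dot z=-\lambda(\beta r+\dot r)+O(\lambda^2R). \tag{11}$$

The monotonicity of $S$ and the strong monotonicity of $F$ imply $\langle\dot r-\dot\alpha Fz,\dot z\rangle\ge\gamma\alpha\|\dot z\|^2$. Inserting (11) and dividing by $\lambda$, we get

$$\beta\langle r,\dot r\rangle+\|\dot r\|^2+\frac{\gamma\alpha}{\lambda}\|\dot z\|^2\le C\lambda\|\dot r\|R+C|\dot\alpha|MR. \tag{12}$$

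In particular,

$$R\le C(\|r\|+|\dot\alpha|M). \tag{13}$$

Together with (11), this gives the second bound in (10).

By (11) we also have $\lambda^2\|r\|^2\le C(\|\dot z\|^2+\lambda^2\|\dot r\|^2)$. Multiplying (12) by $2/\beta$ and using (6), (13) and Young's inequality, we find

$$\tfrac{d}{dt}\|r\|^2+\|\dot r\|^2+c\alpha\lambda\|r\|^2\le C\|d\|^2+C|\dot\alpha|(M^2+\|r\|^2). \tag{14}$$

Since $\langle s,z-u^\dagger\rangle\ge0$, identity (7) yields $\dot V\le-\frac12\|d\|^2+C(\alpha\lambda+\lambda^2)M^2$. For a small fixed $\delta>0$, the function $E=V+\delta\|r\|^2$ therefore satisfies

$$\dot E\le(\alpha\lambda+\lambda^2)(CM^2-cE)+C|\dot\alpha|(M^2+E) \tag{15}$$

on some interval $[t_0,\infty)$. Take $C_1$ large and $T>t_0$. On $[t_0,T]$ we have $\dot E\le C|\dot\alpha|E$ whenever $E\ge C_1M(T)^2$. Hence

$$E(T)\le e^{C\alpha(0)}\max\{E(t_0),C_1M(T)^2\}.$$

This proves $\|r\|\le CM$. The remaining claims follow from (6), (10) and (14). ∎

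### 3.2 Strong convergence of trajectories

We write $\varphi\preceq\psi$ if for every $\varepsilon>0$ there is $T$ such that

$$\int_{t_1}^{t_2}(\varphi-\psi)\,dt\le\varepsilon M(t_2)^2\Big(1+\int_{t_1}^{t_2}\alpha\lambda\,dt\Big)\qquad\text{whenever } T\le t_1\le t_2.$$

This relation is transitive. It is preserved by addition and by multiplication by positive constants. We call $\varphi$ *negligible* if $\pm\varphi\preceq0$. The following functions are negligible.

- **(N1)** Functions of size $o(\alpha\lambda)M^2+O(|\dot\alpha|+|\dot\lambda|)M^2$.
- **(N2)** The derivative $\dot\chi$ of a locally Lipschitz function $\chi=o(M^2)$. Consequently, $\lambda\dot\chi=\frac d{dt}(\lambda\chi)-\dot\lambda\chi$ is negligible if $\chi=O(M^2)$.
- **(N3)** The difference $\varphi-\bar\varphi$, where $\varphi=o(M^2)$ and $\bar\varphi(t)=\int_{t-1}^t\varphi$. Indeed, it is the derivative of $\int_{t-1}^t(\tau-t+1)\varphi(\tau)\,d\tau$.

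Our convergence criterion uses the averaging argument of Baillon and Brézis [4].

**Lemma 3.2** *Assume (C1)–(C3). If $D_y\preceq0$ for every $y\in H$, then $u(t)\to u^\dagger$ strongly.*

*Proof* Let $v\in Sy$. We use (7), the monotonicity of $S$, the strong monotonicity of $F$, and $\|z-y\|^2=2V_y+O(\lambda M^2)$. They give

$$\dot V_y+\lambda\langle v,z-y\rangle+\alpha\lambda\big(2\gamma V_y+\langle Fy,z-y\rangle\big)\preceq0. \tag{16}$$

For large $t$ and $\sigma\in[0,1]$, define $t^\sigma$ by $\int_{t^\sigma}^t\alpha\lambda=\sigma$. By (C2), $t^1\to\infty$ as $t\to\infty$. Put

$$Q(t,\sigma)=V(t)-V(t^\sigma)+2\gamma\int_0^\sigma V(t^\tau)\,d\tau.$$

Suppose that $u$ is unbounded. Choose $t_n$ with $V(t_n)=\max_{[0,t_n]}V\to\infty$. Then $M(t_n)^2=O(V(t_n))$, so (16) with $(y,v)=(u^\dagger,0)$ gives $Q(t_n,\sigma)\le o(V(t_n))$ uniformly in $\sigma$. Dropping the integral, we get $V(t_n^\sigma)\ge(1-o(1))V(t_n)$. But then $Q(t_n,1)\ge(2\gamma-o(1))V(t_n)$, a contradiction. Hence $M$ is bounded.

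Fix $\sigma\in(0,1]$ and let $w(t)=\sigma^{-1}\int_{t^\sigma}^t\alpha\lambda z$. By (16), we have $\int_{t^\sigma}^\tau\lambda\langle v,z-y\rangle\le C$ for all $\tau\in[t^\sigma,t]$. Since $\alpha$ is nonincreasing, the second mean value theorem yields

$$\sigma\langle v,w(t)-y\rangle\le C\alpha(t^\sigma)\to0.$$

This holds for all $(y,v)$ in the graph of $S$. By maximality, every weak cluster point of $w(t)$ lies in $\Omega$. Thus (1) gives $\liminf_{t\to\infty}\langle Fu^\dagger,w(t)-u^\dagger\rangle\ge0$, and (16) gives $\limsup_{t\to\infty}Q(t,\sigma)\le0$.

Finally, take $t_n\to\infty$ with $V(t_n)\to\ell:=\limsup_{t\to\infty}V(t)$. The last inequality forces $V(t_n^\sigma)\to\ell$ for each $\sigma$. By dominated convergence, $Q(t_n,1)\to2\gamma\ell$. Hence $\ell=0$. ∎

The next lemma identifies the leading part of the splitting error.

**Lemma 3.3** *Under (C1) and (C3), for every $y\in H$,*

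$$D_y\preceq-\|d\|^2-\lambda\langle Bz,\dot z\rangle+C\lambda^2M(\|\dot r\|+\|d\|). \tag{17}$$

*Proof* The term $\lambda\alpha\langle Fz-Fu,z-y\rangle=O(\alpha\lambda^2M^2)$ is negligible. Put $P(t)=\int_{t-1}^tBz(\tau)\,d\tau$, so that

$$Bz(t)-Bu(t)=\dot P(t)+\big(Bz(t-1)-Bu(t)\big).$$

For the first summand, write

$$\lambda\langle\dot P,z-y\rangle=\lambda\tfrac d{dt}\langle P,z-y\rangle-\lambda\langle Bz,\dot z\rangle+\lambda\langle Bz-P,\dot z\rangle.$$

The first term on the right is negligible by (N2). We have $\|Bz-P\|\le L\int_{t-1}^t\|\dot z\|$, and $\lambda$ is nonincreasing. So the last term is at most $L(\varphi+\bar\varphi)$ with $\varphi=\lambda\|\dot z\|^2=o(M^2)$. By (N3), (10) and (N1),

$$\lambda\langle\dot P,z-y\rangle\preceq-\lambda\langle Bz,\dot z\rangle+C\lambda\|d\|^2. \tag{18}$$

For the second summand, Taylor's formula gives

$$\|u(t)-z(t-1)\|=\|u(t)-u(t-1)-\dot u(t-1)\|\le\int_{t-1}^t\|\dot d\|.$$

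By (8), $M(t)\le2M(t-1)$ for large $t$, and $\psi:=\lambda M\|\dot d\|=o(M^2)$. Hence (N3), (10) and (N1) give

$$\lambda\langle Bz(t-1)-Bu(t),z-y\rangle\le C\bar\psi\preceq C\psi\preceq C\lambda^2M(\|\dot r\|+\|d\|). \tag{19}$$

Now add (18) and (19), and use $\lambda\|d\|^2\le C\lambda^2M\|d\|$. ∎

**Theorem 3.1** *Let (C1)–(C3) hold. Every trajectory of (2) converges strongly to $u^\dagger$ in each of the following cases:*

1. *$\lambda/\alpha\to0$;*
2. *$A=\partial f$ is a convex subdifferential and $\lambda^2/\alpha\to0$;*
3. *$B=\nabla g$ for a differentiable, possibly nonconvex function $g$, and $\lambda^3/\alpha\to0$;*
4. *$S=\partial\Phi$ is a convex subdifferential and $\dot\alpha=O(\alpha^2\lambda)$.*

*Proof* By Lemma 3.2, it suffices to prove $D_y\preceq0$.

*Case 1.* We have $D_y\le C\lambda M\|d\|-\|d\|^2\le C\lambda^2M^2$, which is negligible.

*Case 2.* Now $\lambda^3M^2$ is negligible. Put $a=s-Bz\in\partial f(z)$. By (5), $-\lambda Bz=d+\lambda a+\lambda(\alpha Fz-e)$. Lemma 2.1 then gives an energy identity of the kind used in [1, 5]:

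$$-\|d\|^2-\lambda\langle Bz,\dot z\rangle=\tfrac12\tfrac d{dt}\|d\|^2+\lambda\tfrac d{dt}f(z)+\lambda\langle\alpha Fz-e,\dot z\rangle.$$

We have $f(z)=O(M^2)$, because $\|a\|\le CM$ and

$$-\langle Bu^\dagger,z-u^\dagger\rangle\le f(z)-f(u^\dagger)\le\langle a,z-u^\dagger\rangle.$$

So the first two terms on the right of the identity are negligible by (N2). The third is $O(\alpha\lambda^2+\lambda^3)M^2$, which is negligible too. For the remainder in (17), estimates (8) and (9) give

$$\lambda^2M(\|\dot r\|+\|d\|)\le\lambda\|\dot r\|^2+C\lambda^3M^2\le-\lambda\tfrac d{dt}\|r\|^2+C(\lambda^3+|\dot\alpha|)M^2\preceq0.$$

*Case 3.* Now $\lambda^4M^2$ is negligible. So is $\lambda\langle Bz,\dot z\rangle=\lambda\frac d{dt}g(z)$, since $g(z)=O(M^2)$. For every sufficiently small $\delta>0$, relations (17) and (9) give

$$D_y\preceq-\|d\|^2+\delta(\|\dot r\|^2+\|d\|^2)+C\delta^{-1}\lambda^4M^2\preceq-\delta\tfrac d{dt}\|r\|^2. \tag{20}$$

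By (8), the integral of the right-hand side over $[t_1,t_2]$ is at most $C\delta M(t_2)^2$, with $C$ independent of $\delta$. As $\delta$ is arbitrarily small, $D_y\preceq0$.

*Case 4.* Let $|\dot\alpha|\le C_1\alpha^2\lambda$, and put $W=\Phi(z)-\Phi(u^\dagger)+\frac\lambda2\|r\|^2\ge0$. By (13), $R\le C(\|r\|+\alpha M)$. Lemma 2.1 and (11) give

$$\dot W\le\langle r-\alpha Fz,\dot z\rangle+\lambda\langle r,\dot r\rangle\le-\tfrac\lambda2\|r\|^2+C\alpha^2\lambda M^2.$$

Therefore

$$\tfrac d{dt}(W/\alpha)\le-\frac{\lambda}{2\alpha}\|r\|^2+C_1\lambda W+C\alpha\lambda M^2.$$

Next, we have

$$\lambda\|e\|\,\|z-y\|\le C\lambda^2\|r\|M\le C\lambda^2\|r\|^2/\alpha+C\alpha\lambda^2M^2. \tag{21}$$

Since $\Phi(z)-\Phi(u^\dagger)\le\langle s,z-u^\dagger\rangle$ and $\|d\|^2\ge\frac12\lambda^2\|r\|^2$, identity (7) yields

$$\dot V\le-\lambda W+C\lambda^2\|r\|^2/\alpha+C\alpha\lambda M^2.$$

Thus $E=(C_1+1)V+W/\alpha$ satisfies

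$$\dot E+\frac\lambda{4\alpha}\|r\|^2\le\alpha\lambda(CM^2-E).$$

It follows that $0\le E\le CM^2$. Then $\lambda^2\|r\|^2/\alpha\le-4\lambda\dot E+C\alpha\lambda^2M^2\preceq0$, and (21) gives $D_y\preceq0$. ∎

**Remark 3.1** The proof shows why the two potentials act differently. If $A=\partial f$, the term $-\lambda\langle Bz,\dot z\rangle$ in (17) cancels the dissipation $-\|d\|^2$. If $B=\nabla g$, that term is negligible by itself, and the dissipation remains available to absorb the remainder.

### 3.3 Time discretization of the dynamical system

**Theorem 3.2** *Let $h\in(0,2)$. Let $\alpha_k,\lambda_k>0$ be nonincreasing and tend to $0$, with $\sum_k\alpha_k\lambda_k=\infty$ and $\lambda_{k+1}/\lambda_k\to1$. Every sequence generated by (3) converges strongly to $u^\dagger$ in each of the following cases:*

1. *$\lambda_k/\alpha_k\to0$;*
2. *$B=\nabla g$, the number $1/h$ is an integer, and $\lambda_k^3/\alpha_k\to0$;*
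3. *$B=\nabla g$ and $h=1$.*

*Proof* Write $\Delta x_k=x_{k+1}-x_k$. Define $d_k,e_k,r_k,s_k$ by (5), and let $M_k=1+\max_{j\le k}\|u^j\|$. Then (6) holds. Since $\Delta u=hd$, identity (7) becomes

$$\Delta V_y+h\lambda\langle r,z-y\rangle=hD_y,\qquad D_y:=\lambda\langle e,z-y\rangle-(1-\tfrac h2)\|d\|^2.$$

*Step 1: a priori estimates.* We have $\Delta z=hd+\Delta d$ and

$$\Delta d_k=(\lambda_{k+1}/\lambda_k-1)d_k-\lambda_{k+1}(\Delta r_k-\Delta e_k),\qquad\|\Delta e_k\|\le C(\|d_k\|+\|\Delta d_k\|).$$

With $R_k=\|r_k\|+\|\Delta r_k\|$, formula (11) becomes

$$\Delta z^k=-\lambda_{k+1}(\beta_kr_k+\Delta r_k)+O(\lambda_k^2R_k),\qquad\beta_k=\frac{h\lambda_k+\Delta\lambda_k}{\lambda_{k+1}}\to h.$$

Monotonicity gives $\langle\Delta r_k-\Delta\alpha_kFz^k,\Delta z^k\rangle\ge\gamma\alpha_{k+1}\|\Delta z^k\|^2$. Hence (12) and (13) hold with differences in place of derivatives and with $\alpha_{k+1}/\lambda_{k+1}$ in place of $\alpha/\lambda$. Furthermore,

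$$2\beta\langle r,\Delta r\rangle+2\|\Delta r\|^2=\beta\,\Delta\|r\|^2+(2-\beta)\|\Delta r\|^2.$$

As $h<2$, we obtain (14) with $c\|\Delta r\|^2$ in place of $\|\dot r\|^2$. Replacing $\alpha_{k+1}$ by $\alpha_k$ there costs at most $C|\Delta\alpha_k|\|r_k\|^2$. Inequality (15) follows as before and gives

$$E_{k+1}\le(1+C|\Delta\alpha_k|)\max\{E_k,C_1M_k^2\}.$$

Thus $E_k\le CM_k^2$. Lemma 3.1 therefore holds for differences, with $c\|\Delta r\|^2$ in (9).

*Step 2: the convergence criterion.* Define $\preceq$ with sums in place of integrals. Rules (N1) and (N2) persist. Rule (N3) now says that $\varphi_k-\varphi_{k-j}$ is negligible for fixed $j$ and $\varphi=o(M^2)$.

Suppose that $D_y\preceq0$ for all $y$. Interpolate $V_y$ linearly, and extend $\alpha,\lambda,z,M$ as step functions. Since $\Delta V_y=O(\lambda M^2)$, we obtain (16) with $h\lambda$ in place of $\lambda$; incomplete unit intervals contribute only $O(\lambda M^2)$. The rest of the proof of Lemma 3.2 applies unchanged, so $u^k\to u^\dagger$. This settles case 1, where $D_y\le C\lambda^2M^2$.

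*Step 3: gradient $B$ and $h=1/m$.* Put $P_k=\sum_{j=k-m}^{k-1}Bz^j$. Then

$$Bz^k-Bu^k=\Delta P_k+(Bz^{k-m}-Bu^k).$$

For the first summand we use

$$\langle\Delta P_k,z^k-y\rangle=\Delta\langle P_k,z^k-y\rangle-\langle P_{k+1},\Delta z^k\rangle,$$

$$\langle P_{k+1},\Delta z^k\rangle=m\,\Delta g(z^k)+O\Big(\sum_{j=k-m+1}^k\|\Delta z^j\|^2\Big).$$

By (N1)–(N3) and (10), it follows that $\lambda\langle\Delta P,z-y\rangle\preceq C\lambda\|d\|^2$. The contribution of $F$ to $D_y$ is again $O(\alpha\lambda^2M^2)$. For the second summand, the relation $mh=1$ gives

$$u^k-z^{k-m}=h\sum_{j=k-m}^{k-1}(d_j-d_{k-m}).$$

If $m=1$, this vector vanishes. Then $D_y\preceq(C\lambda-\frac12)\|d\|^2\preceq0$, which proves case 3.

In general, its norm is at most $\sum_{j=k-m}^{k-1}\|\Delta d_j\|$. As in (19), we obtain

$$D_y\preceq-(1-\tfrac h2)\|d\|^2+C\lambda^2M(\|\Delta r\|+\|d\|).$$

In case 2, the argument of (20) now gives $D_y\preceq-\delta\Delta\|r\|^2$ for all small $\delta>0$. Hence $D_y\preceq0$. ∎

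## 4 Sharpness of the exponents

In this section,

$$\lambda(t)=(1+t)^{-p},\qquad\alpha(t)=(1+t)^{-q},\qquad p,q>0,\quad p+q\le1, \tag{22}$$

and $\lambda_k=\lambda(k)$, $\alpha_k=\alpha(k)$. The iteration may be started at any index.

**Theorem 4.1** *Assume (22) and fix a row of Table 1. If $q<\nu p$, the method converges strongly to $u^\dagger$ for every problem of that class and all initial data. If $q\ge\nu p$, there is a problem of that class with $F=I$, in a suitable Hilbert space, for which some trajectory does not converge to $u^\dagger$ even weakly.*

The parameters (22) satisfy (C1)–(C3), their discrete versions, and $|\dot\alpha|\le q\alpha^2\lambda$. So the first assertion follows from Theorems 3.1 and 3.2. The five examples below prove the second. In all of them $F=I$ and $u^\dagger=0$.

**Example 4.1** (Rotations, $q\ge p$) Let $H=\mathbb C$. For the flow, take $Au=-iu$ and $Bu=2iu$. Then

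$$\operatorname{Re}(\dot u/u)=\frac{\lambda(\lambda-\alpha)}{1+\lambda^2}\ge0.$$

For the iteration, take $A=0$ and $Bu=i\sqrt{2/h}\,u$. Then $|u^{k+1}/u^k|^2\ge1+2h\lambda_k(\lambda_k-\alpha_k)\ge1$. In both cases, no nonzero trajectory tends to $0$.

**Example 4.2** (The flow, $A=\partial f$, $q\ge2p$) Let $H=\mathbb C$, and let $\Pi$ be the projection onto the closed unit disc. It is the gradient of the convex Huber function. Take $A=2\Pi$ and $Bu=2iu-2\Pi u$, so that $Su=2iu$.

Put $\epsilon=2\lambda$. For $|u|=1$, the argument of the resolvent is $w=(1+\epsilon-\lambda\alpha-i\epsilon)u$. Since $\alpha\le\lambda^2$, we have $|w|\ge1+\epsilon$ for large $t$, and then $z=w-\epsilon w/|w|$. Hence, for $|u|=1$ and all $t$ beyond some $T$,

$$\langle\dot u,u\rangle=\epsilon\Big(1-\frac{1+\epsilon-\lambda\alpha}{|w|}\Big)-\lambda\alpha=(4+o(1))\lambda^3-\lambda\alpha>0.$$

A trajectory with $|u(T)|>1$ therefore stays outside the unit disc for all $t\ge T$.

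For gradient operators $B$, we prescribe the trajectory first and then interpolate the operators.

**Lemma 4.1** *Let $N>0$ and $\mu=\lambda/(1+N\lambda)$. Let $u$ and $s$ be given for all times from $T$ on. Put $z=u+d$, where $d=\dot u$ for the flow and $d=\Delta u/h$ for the iteration. Suppose that the pairs $(z,s)$, together with $(0,0)$, form a monotone set, and that a function $g_0$ with $N$-Lipschitz gradient satisfies*

$$\nabla g_0(z)-\nabla g_0(u)=d/\mu+\alpha u+s. \tag{23}$$

*Then $u$ solves (2), respectively (3), for a problem in which $B$ is a gradient, $F=I$ and $u^\dagger=0$.*

*Proof* Let $S$ be a maximally monotone extension of the given set. Put $B=\nabla g_0-NI$ and $A=S-B$. Since $-B$ is monotone and Lipschitz continuous, $A$ is maximally monotone. As $1/\mu=1/\lambda+N$, equation (23) reads

$$u-\lambda(Bu+\alpha u)-z=\lambda(s-Bz)\in\lambda Az.$$

Finally, $0\in S0$ gives $u^\dagger=0$. ∎

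In the remaining examples, the constants $c,C$ and those in $O(\cdot)$ do not depend on $N$, provided that the starting time $T$ is large in terms of $N$. Once the jets are shown to be $C$-compatible, we may thus take $N=c_0C$ and obtain $g_0$ from Lemma 2.2.

Let $H_0$ be the complex space $L^2(\mathbb R,\delta_0+\frac12e^{-|\xi|}d\xi)$. Define $X(\theta)\in H_0$ by $X(\theta)(\xi)=e^{i\theta\xi}$, and let $\Lambda$ be the skew operator of multiplication by $i\xi$. The curve $X$ has bounded derivatives of every order, $X'=\Lambda X$, and $\|X'\|^2=2$. Moreover,

$$\langle X(\theta+x),X(\theta)\rangle=\kappa(x):=1+\frac1{1+x^2},\qquad\|X(\theta+x)-X(\theta)\|\ge\min\{|x|,1\}. \tag{24}$$

For $x>0$, direct differentiation gives

$$\kappa'(x)<0,\qquad|\kappa''(x)|\le3|\kappa'(x)|/x,\qquad|\kappa'''(x)|\le12|\kappa'(x)|. \tag{25}$$

Since $\langle X(\theta),\mathbf 1_{\{0\}}\rangle=1$, a trajectory whose $H_0$-component stays on this curve cannot converge weakly to $0$.

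**Example 4.3** (The flow, gradient $B$, $q\ge3p$) Here $p\le\frac14$. Consequently $\alpha=O(\mu^3)$, $\dot\mu=O(\mu^5)$ and $\ddot\mu=O(\mu^9)$. In $H=H_0\oplus\mathbb C$, put

$$\theta(t)=\int_0^t\mu^2,\qquad Y(t)=e^{i\pi t},\qquad u=(X(\theta),\mu^3Y).$$

Then $z=(Z,\zeta Y)$, where

$$Z=X(\theta)+\mu^2X'(\theta),\qquad\zeta=(1+i\pi)\mu^3+3\mu^2\dot\mu.$$

Let $s=(-\omega\Lambda Z,0)$, with a scalar function $\omega$ to be chosen.

*The jets.* We prescribe the jets $(u,0,G)$ and $(z,\varphi,\tilde G)$, where

$$G=\Big(\frac{\pi^2}4\mu^3X'(\theta),\,-\frac{i\pi}2\mu^2Y\Big),\qquad\varphi=\frac{\pi^2}2\mu^5,\qquad\tilde G=G+\frac d\mu+\alpha u+s.$$

This enforces (23), and $\langle G,\dot u\rangle=0$. We can write $\tilde G=((\mu-\omega)\Lambda Z,0)+G_0$, where

$$G_0=\Big(O(\mu^3),\ \frac{i\pi}2\mu^2Y+O(\mu^6)\Big)$$

does not depend on $\omega$. We have $\langle G_0,\dot z\rangle=O(\mu^5)$ and $\langle\Lambda Z,\dot Z\rangle=(2+o(1))\mu^2$. Choose

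$$\omega=\mu+\frac{\langle G_0,\dot z\rangle-\dot\varphi}{\langle\Lambda Z,\dot Z\rangle}=\mu+O(\mu^3).$$

Then $\langle\tilde G,\dot z\rangle=\dot\varphi$.

The inner products in this formula do not depend on $\theta$ or $Y$. Thus $\omega$ is a rational function of $\mu,\dot\mu,\ddot\mu,\alpha$, and hence a quotient of two finite linear combinations of real powers of $1+t$. For such a function, $\omega\sim(1+t)^{-p}$ implies $\dot\omega\sim-p(1+t)^{-p-1}$. So $\omega$ is eventually decreasing, and $\dot\omega=O(\mu^5)$.

*Monotonicity.* For $T\le t'<t$, put $x=\theta(t)-\theta(t')$, $\ell=\mu(t)^2$ and $\ell'=\mu(t')^2$. As $T\to\infty$, we have $|\ell-\ell'|=o(1)\min\{x,1\}$ uniformly. By (25),

$$\langle\Lambda Z(t),Z(t')\rangle=\kappa'(x)+(\ell-\ell')\kappa''(x)-\ell\ell'\kappa'''(x)=(1+o(1))\kappa'(x)<0. \tag{26}$$

Since $\Lambda$ is skew, $\langle s,z\rangle=0$ and

$$\langle s(t)-s(t'),z(t)-z(t')\rangle=(\omega(t)-\omega(t'))\langle\Lambda Z(t),Z(t')\rangle\ge0. \tag{27}$$

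*Compatibility along each curve.* By (24) and the bound on $|\ell-\ell'|$, both $\|u(t)-u(t')\|$ and $\|z(t)-z(t')\|$ are at least

$$\tfrac12\min\{x,1\}\ge c\,\mu(t')^2\min\{t-t',1\}. \tag{28}$$

On either curve, the velocity, the prescribed gradient and its time derivative are $O(\mu^2)$. The prescribed value is $O(\mu^4)$, and its derivative is the inner product of the gradient with the velocity.

For $t-t'\ge1$, these size bounds and (28) give (4). For $t-t'\le1$, integration bounds the two left-hand sides of (4) by $C\mu^2(t-t')$ and $C\mu^4(t-t')^2$. Again (28) gives (4).

*Compatibility between the curves.* Since $Y(t+1)=-Y(t)$, we have

$$z(t)-u(t+1)=\big(O(\mu^4),\,(2+i\pi)\mu^3Y+O(\mu^7)\big),$$

$$G(t+1)=\Big(O(\mu^3),\,\frac{i\pi}2\mu^2Y+O(\mu^6)\Big).$$

It follows that

$$\tilde G(t)-G(t+1)=O(\mu^3),\qquad\varphi(t)-\langle G(t+1),z(t)-u(t+1)\rangle=O(\mu^7).$$

Hence the jets at $z(t)$ and $u(t+1)$ are $C$-compatible.

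Furthermore, $\|z(t)-u(t')\|\ge\mu(t)^3$ for all $t,t'\ge T$. For $|t-t'|\le2$, this follows from $|\zeta(t)|\ge3\mu(t)^3$ and $\mu(t')^3\le2\mu(t)^3$. For $|t-t'|>2$, apply (28) to $u(t+1)$ and $u(t')$. Remark 2.1, with $x_2=u(t+1)$, now covers all remaining pairs.

Lemmas 2.2 and 4.1 produce the required problem. Solving (2) backward extends the trajectory to $t=0$.

**Example 4.4** (The iteration, gradient $B$, $h=1/m$ with an integer $m\ge2$, $q\ge3p$) In the same space, put

$$\theta_{k+1}=\theta_k+h\mu_k^2,\qquad Y_k=e^{i\pi k/m},\qquad\eta=m(e^{i\pi/m}-1),\qquad u^k=(X(\theta_k),\mu_k^3Y_k).$$

Then $z^k=(Z_k,(1+\eta)\mu_k^3Y_k+O(\mu_k^7))$, where $Z_k=X(\theta_k)+m(X(\theta_{k+1})-X(\theta_k))$. Let $s_k=(-\mu_k\Lambda Z_k,0)$.

For $j<k$, put $x=\theta_k-\theta_j\ge h\mu_j^2$. Taylor's formula gives

$$\langle\Lambda Z_k,Z_j\rangle=\kappa'(x)+(\mu_k^2-\mu_j^2)\kappa''(x)+O\Big(\mu_j^4\sup_{|x'-x|\le h\mu_j^2}|\kappa'''(x')|\Big).$$

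In the supremum, $0\le x'\le2x$ and $|x'-x|\le1$. So it is $O(|\kappa'(x)|)$, and monotonicity follows as in (26) and (27).

Prescribe the jets $(u^k,0,G_k)$ and $(z^k,\varphi_k,\tilde G_k)$, where

$$G_k=(0,-\tfrac12\eta\mu_k^2Y_k),\qquad\tilde G_k=G_k+\frac{d_k}{\mu_k}+\alpha_ku^k+s_k,\qquad\varphi_k=\langle G_{k+m},z^k-u^{k+m}\rangle.$$

Since $Y_{k+m}=-Y_k$, we have $\tilde G_k=G_{k+m}+O(\mu_k^3)$. The $H_0$-components of $z^k$ and $u^{k+m}$ differ by $O(\mu_k^4)$, and

$$|1+\eta|^2=1+2m(m-1)(1-\cos(\pi/m))>1.$$

Therefore $c\mu_k^3\le\|z^k-u^{k+m}\|\le C\mu_k^3$, and the jets at these two points are $C$-compatible.

By (24), two points of the same sequence with indices $j<k$ are at distance at least $c\mu_j^2$. Their gradients are $O(\mu_j^2)$ and their values are $O(\mu_j^5)$, so (4) holds. Remark 2.1, with $x_2=u^{k+m}$, covers the other pairs $z^k,u^j$. Lemmas 2.2 and 4.1 apply.

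**Example 4.5** (The iteration, gradient $B$, $1/h\notin\mathbb N$, $q\ge p$) In $H=H_0$, put

$$\theta_{k+1}=\theta_k+h\mu_k,\qquad u^k=X(\theta_k),\qquad s_k=-\Lambda z^k.$$

Monotonicity holds because $\Lambda$ is skew. Prescribe the jets $(u^k,0,0)$ and $(z^k,0,\tilde G_k)$, where $\tilde G_k=d_k/\mu_k+\alpha_ku^k+s_k$. Taylor's formula and $\alpha_k=O(\mu_k)$ give

$$z^k=X(\theta_k+\mu_k)+O(\mu_k^2),\qquad\tilde G_k=O(\mu_k).$$

For fixed $n$, we have $\theta_{k+n}-\theta_k=(nh+o(1))\mu_k$. Apply this with $n=\lfloor1/h\rfloor$ and with $n+1$. Because $1/h$ is not an integer, $\theta_k+\mu_k$ lies at distance at least $c\mu_k$ from every $\theta_j$. Also, the increments of $\theta_k+\mu_k$ are $(h+o(1))\mu_k$.

By (24), each $z^k$ is thus at distance at least $c\mu_k$ from all other prescribed points. This gives (4), and Lemmas 2.2 and 4.1 apply. The proof of Theorem 4.1 is complete. ∎

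**Remark 4.1** Take $p=0.3$ and $q=0.7$, a choice outside the range of [2]. The flow converges to $u^\dagger$ whenever $B$ is a gradient, but it can fail when $A$ is a convex subdifferential. For gradient $B$, the iteration always converges with $h=0.5$, and it can fail with $h=0.49$ or $h=0.51$.

## 5 Conclusion

For inclusions with a nonmonotone Lipschitz summand and a monotone sum, we determined the critical regularization exponent of the forward-backward flow. It rises from $1$ to $2$ when the backward operator is a convex subdifferential, and to $3$ when the forward operator is a gradient. Under discretization with a constant relaxation parameter, the first gain is lost. The second survives exactly when the reciprocal of that parameter is an integer.

Our counterexamples with gradient $B$ use infinite dimension. We have not determined whether the corresponding exponents are larger in a fixed finite dimension.

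## References

1. B. Abbas, H. Attouch, Dynamical systems and forward-backward algorithms associated with the sum of a convex subdifferential and a monotone cocoercive operator, Optimization 64 (2015), 2223–2252.
2. P. K. Anh, T. N. Hai, On regularized forward-backward dynamical systems associated with structured monotone inclusions, Vietnam J. Math. 51 (2023).
3. D. Azagra, E. Le Gruyer, C. Mudarra, Explicit formulas for $C^{1,1}$ and $C^{1,\omega}_{\rm conv}$ extensions of 1-jets in Hilbert and superreflexive spaces, J. Funct. Anal. 274 (2018); arXiv:1706.02235.
4. J.-B. Baillon, H. Brézis, Une remarque sur le comportement asymptotique des semigroupes non linéaires, Houston J. Math. 2 (1976), 5–7.
5. R. I. Boţ, E. R. Csetnek, A forward-backward dynamical approach to the minimization of the sum of a nonsmooth convex with a smooth nonconvex function, arXiv:1507.01416.
6. R. I. Boţ, S.-M. Grad, D. Meier, M. Staudigl, Inducing strong convergence of trajectories in dynamical systems associated to monotone inclusions with composite structure, Adv. Nonlinear Anal. 10 (2021), 450–476.
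7. H. Brézis, Opérateurs maximaux monotones et semi-groupes de contractions dans les espaces de Hilbert, North-Holland, 1973.
8. Z. Chen, A unifying view of anchoring via operator-side Tikhonov regularization, arXiv:2605.30905.
9. R. Cominetti, J. Peypouquet, S. Sorin, Strong asymptotic convergence of evolution equations governed by maximal monotone operators with Tikhonov regularization, J. Differential Equations 245 (2008), 3753–3763.
10. J. Eckstein, Nonlinear proximal point algorithms using Bregman functions, with applications to convex programming, Math. Oper. Res. 18 (1993), 202–226.
11. P. Giselsson, W. M. Moursi, On compositions of special cases of Lipschitz continuous operators, arXiv:1912.13165.
12. D. V. Hieu, P. K. Anh, L. D. Muu, J. J. Strodiot, Iterative regularization methods with new stepsize rules for solving variational inclusions, J. Appl. Math. Comput. 68 (2022).
13. B. K. Le, M. T. Tran, T. T. T. Pham, K. T. Vo, Reducing the Lipschitz constant in Tseng algorithm and the convergence analysis, arXiv:2609.29552.
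14. E. Le Gruyer, Minimal Lipschitz extensions to differentiable functions defined on a Hilbert space, Geom. Funct. Anal. 19 (2009), 1101–1118.
15. J.-C. Pesquet, F. Roldán, Nonlinear forward-backward algorithm for solving non-monotone+Lipschitz inclusions with applications to adjoint mismatch problems, arXiv:2608.22687.
16. J. C. Wells, Differentiable functions on Banach spaces with Lipschitz derivatives, J. Differential Geom. 8 (1973), 135–152.
17. Y. S. Xia, J. Wang, On the stability of globally projected dynamical systems, J. Optim. Theory Appl. 106 (2000), 129–150.
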